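# A CONDITION UNDER WHICH SQUARE-ROOT MACHINE ALLOCATION FAILS AT A REENTRANT BOTTLENECK

Claude

*Autonomous unpublished manuscript*

We study how many machines are needed at a first-come-first-served workstation that products visit more than once. Demand is Poisson with volume $n$, routes are fixed and end at this bottleneck, processing times are phase-type and may differ between visits, and all other workstations have traffic intensity bounded away from one. We attach a Laplace transform to the routes. If it has a zero in the right half-plane and none on the imaginary axis, then the mean number of waiting jobs is at least of order $n$, unless the number of spare machines is at least of order $(n/\log n)^{2/3}$. The formulas used in machine allocation ask for about $\sqrt n$. The condition holds for some systems with exponential processing times. If some product returns to the bottleneck from another workstation, it holds for almost all mean processing times, provided the times are Erlang of sufficiently high order. In a separate example with constant processing times, two of which are zero, order $n$ spare machines are needed.

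The designer of a manufacturing system wants to know how many machines, beyond those needed to carry the load, will keep the work-in-process (WIP) below a target. Boxma, Rinnooy Kan and van Vliet (1990) and Frenk, Labbé, van Vliet and Zhang (1994) study this question for open networks with deterministic routes. They assume that all operations at a workstation have the same exponential distribution, so that each workstation can be evaluated as an $M/M/m$ queue (Kelly 1979). Frenk et al. approximate the minimum cost of the spare machines within factors 2 and 3/2. For more realistic systems, such algorithms are applied with each workstation modeled as a separate $GI/G/m$ queue (Van Vliet and Rinnooy Kan 1991).

These models obey the square-root law: with a load of order $n$, order $\sqrt n$ spare machines keep the queue at order $\sqrt n$. For a single queue the law is well established (Halfin and Whitt 1981; Borst, Mandelbaum and Reiman 2004; Gamarnik and Goldberg 2013). It is also used when customers return for identically distributed services (Yom-Tov and Mandelbaum 2014). Whether it holds for a given factory determines whether an allocation computed from such a model has even the right order of magnitude.

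Several authors have shown that networks can behave much worse than their parts. Bramson (1994) and Seidman (1994) constructed first-come-first-served (FCFS) networks that are unstable although every traffic intensity is below one. Their examples need at least two congested workstations. Closest to our work are Stolyar and Yudovina (2013). They show that a load balancing rule for several server pools can be locally unstable, so that the steady state is not tight on the scale $\sqrt n$. Perry and Whitt (2016) find oscillations in a fluid model of two pools under an overload control.

We show that the square-root law can fail with one pool of identical machines, one FCFS queue and no control at all, in a system that is stable at every load below one. A queue at the bottleneck delays jobs on their early visits. These jobs come back late, which leaves a gap, and then come back together, which builds a new queue. If this echo grows, the machines must stand idle from time to time, however much work there is in the system. We turn this observation into a criterion and a steady-state lower bound. The criterion is sufficient; we do not claim that it is necessary.

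Section 1 gives the model and the criterion. Section 2 contains the lower bound and its proof. Section 3 shows that the criterion is often met, and gives an example that needs a linear number of spare machines. Section 4 lists what remains open.

## 1. SYSTEM ANALYSIS

There are finitely many products. Jobs of product $r$ arrive in a Poisson process with rate $n\lambda^r$ and follow a fixed finite sequence of operations. Each operation is performed at a given workstation. A workstation has identical parallel machines and one FCFS queue. One workstation is called the *bottleneck*. All arrival processes and processing times are independent, and we assume the following.

- **(A1)** Each operation has a phase-type processing time without an atom at zero. Its distribution does not depend on $n$, but may differ from that of other operations at the same workstation.
- **(A2)** Every route ends at the bottleneck.
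- **(A3)** Every other workstation has traffic intensity at most a fixed $\bar\rho<1$. It may have infinitely many machines.

If the other workstations have infinitely many machines, then (A2) is no restriction, since whatever follows the last visit to the bottleneck can be deleted.

Let the bottleneck have $m$ machines and offered load $n\alpha$. Its number of *spare machines* is $\Delta=m-n\alpha$. Let $W$ be the steady-state mean number of waiting jobs in the system, with $W=\infty$ if there is no steady state. The mean number of jobs in process does not depend on $m$. Hence, when jobs have positive values, a WIP target is a target for $W$ up to constant factors.

### Problem SA

Minimize $\Delta=m-n\alpha$

subject to $W\le W_T$, $\quad m>n\alpha$, $\quad m$ integer.

Up to one machine, $\Delta$ is the excess over the smallest stable allocation, which is the quantity on which Frenk et al. measure their ratios.

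Choose a bottleneck operation at random, in proportion to how often it is performed. Let a job start this operation at time 0 and never wait again. Let $\phi(t)$ be the probability that the job occupies a bottleneck machine at time $t$, and put $G(z)=\int_0^\infty e^{-zt}\phi(t)\,dt$.

Write $\tau_j(z)$ for the Laplace transform of the time of operation $j$, and $B_r$ for the set of bottleneck operations on route $r$. With $\beta=\sum_r\lambda^r|B_r|$ we have

$$\beta zG(z)=\sum_r\lambda^r\sum_{j\in B_r}(1-\tau_j)U_j,\qquad U_j=\sum_{i\in B_r,\ i\le j}\tau_i\tau_{i+1}\cdots\tau_{j-1}.\tag{1}$$

Here operations are numbered along the route, and an empty product equals 1.

**Definition 1.** The system is *resonant* if $G$ has a zero with positive real part and no zero on the imaginary axis.

We next derive the state equations. A job draws the initial phase of an operation when it joins the queue for it. Different operations have different phases. Let $X_k$ be the number of jobs in process in phase $k$, let $Z_k$ be the number waiting to start in phase $k$, and put $Y=X+Z$.

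The drift of $Y$ is $n\lambda+AX$. Here $n\lambda$ is the vector of external arrival rates, and $A$ is the transposed subgenerator of the phase of a job that never waits. The eigenvalues of $A$ have negative real parts. After deleting unreachable phases, $a=-A^{-1}\lambda$ is strictly positive. In a steady state $EX=na$, by Little's law.

Let $\chi$ be the indicator vector of the bottleneck phases, so that $\alpha=\chi^\top a$. Let $p$ be the distribution of the initial phase of the randomly chosen operation above, so that

$$G(z)=\chi^\top(z-A)^{-1}p .$$

We use the following notation.

- $x=X-na$ and $y=Y-na$.
- $Q=\chi^\top Z$ is the queue at the bottleneck.
- $I=\Delta-\chi^\top x$ is the number of idle machines there.
- $w^\top=-\chi^\top A^{-1}$ and $V=w^\top y$.

Thus $V$ is the centered expected work in the system for the bottleneck. By (A2), all entries of $w$ are positive, and so are all entries of $\chi^\top e^{At}$ for $t>0$.

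Let the vector $N(t)$ count, by initial phase, the jobs that join the bottleneck up to time $t$. Its intensity is affine in $X$ and equals $n\beta p$ at $X=na$. Hence, for a constant matrix $R$,

$$dy=Ax\,dt+dM,\qquad dN=(n\beta p+Rx)\,dt+dM'.\tag{2}$$

Here $M=\sum_e d_eM_e$, where $e$ runs over the transition types, $d_e$ is the jump of $Y$, and $M_e$ is the compensated counting process. The martingale $M'$ is also a fixed linear combination of the $M_e$. The vectors $d_e$ span the whole space, because every phase is reachable.

From (2) and $x=y-Z$ we obtain

$$dV=(I-\Delta)\,dt+w^\top dM,\tag{3}$$

$$y(t)=y^0(t)-\int_0^te^{A(t-s)}AZ(s)\,ds,\qquad V(t)=w^\top y^0(t)+\int_0^t\chi^\top e^{A(t-s)}Z(s)\,ds,\tag{4}$$

where $y^0(t)=e^{At}y(0)+\int_0^te^{A(t-s)}dM(s)$.

The first lemma shows that our results are not caused by instability.

**Lemma 1.** *If the other workstations have infinitely many machines, then the system has a steady state for every $\Delta>0$.*

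**Proof.** Fix $n$, $m$ and $t>0$, and let the initial number of jobs tend to infinity. The number of them that have reached the bottleneck by time $t$ tends to infinity in probability. The completions at the bottleneck are dominated by a fixed Poisson process. Hence $I(t)\to0$ in probability. By (3) and bounded convergence, $EV(1)-V(0)\le-\Delta/2$ outside a finite set of states. Since $V$ is bounded below and the empty state can always be reached, Foster's criterion applies. ∎

Finally, let $\Pi$ be the projection $\Pi v=v-p\,\chi^\top v$ onto $\mathcal H=\{v:\chi^\top v=0\}$, and put $u=\Pi y$. Since $w^\top p=G(0)>0$, we have

$$du=\Pi Ax\,dt+\Pi\,dM,\qquad x-u=(\Delta-I)p-\Pi Z,\tag{5}$$

$$V=w^\top u+G(0)(\Delta+Q-I).\tag{6}$$

Let $\Lambda$ be the restriction of $\Pi A$ to $\mathcal H$.

**Lemma 2.** *A number $z$ with $\operatorname{Re}z\ge0$ is an eigenvalue of $\Lambda$ if and only if $G(z)=0$. In that case $\psi^\top=\chi^\top(z-A)^{-1}$ is nonzero, $\psi^\top\Pi=\psi^\top$, and $\psi^\top\Lambda v=z\psi^\top v$ for $v\in\mathcal H$.*

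**Proof.** For $v$ in the complexification of $\mathcal H$, the equation $\Lambda v=zv$ says that $(z-A)v$ is a multiple of $p$. It has a nonzero solution if and only if $\chi^\top(z-A)^{-1}p=0$. The other statements follow from $\psi^\top p=G(z)=0$ and $\psi^\top A=z\psi^\top-\chi^\top$. ∎

## 2. THE LOWER BOUND AND ITS ANALYSIS

Under FCFS, a queue that is small compared with $n$ is nearly proportional to $p$, so that $\Pi Z$ is small. This observation underlies the diffusion limit of Puhalskii and Reiman (2000) for the single $GI/PH/m$ queue. The resulting piecewise linear diffusion is stable (Dieker and Gao 2013).

In our setting, (5) shows that $u$ follows the linear dynamics $\Lambda$ as long as no machine is idle. In a resonant system these dynamics are unstable. The only way for $u$ to stay bounded is then to equal a certain function of the *future* noise, which is unlikely. So machines become idle, and by (3) this raises $V$. We use the standard Green's function of an exponential dichotomy (Coppel 1978). The idea that noise drives a process away from an unstable point is familiar from Pemantle (1990).

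Throughout this section the system satisfies (A1)–(A3) and is resonant, and $0<\Delta\le n^{2/3}$.

By Lemma 2, $\Lambda$ has no imaginary eigenvalue. Let $P_-$ and $P_+$ be its stable and unstable spectral projections, and put

$$\Gamma(s)=e^{\Lambda s}P_-\quad(s\ge0),\qquad \Gamma(s)=-e^{\Lambda s}P_+\quad(s<0).$$

Choose $\kappa>0$ such that $|\Gamma(s)|\le Ce^{-2\kappa|s|}$ for all $s$, and $|e^{As}|\le Ce^{-2\kappa s}$ for $s\ge0$. Put

$$T=\frac2\kappa\log n,\qquad D=K\big(\Delta T+\sqrt{nT}\big).$$

A small constant $\delta\in(0,1)$ and a large constant $K\ge1$ will be chosen below. Until then, $c$ and $C$ denote positive constants that depend only on the data of the system and on $\bar\rho$. They do not depend on $n$, $\Delta$, $\delta$, $K$ or the initial state. How large $n$ must be may depend on $\delta$ and $K$.

From now on we replace each $M_e$ by $\int 1\{V(s-)\le n\}\,dM_e(s)$. The equations of Section 1 remain valid as long as $V\le n$. Since $V\le n$ implies $|Y|\le Cn$, the new martingales have jump intensities at most $Cn$. In particular,

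$$E\exp\big(s\,w^\top M(t)\big)\le\exp(Cs^2nt)\qquad(|s|\le1).\tag{7}$$

For an interval $[t_1,t_2]$ and a function $g$ on it, write

$$\eta(t)=\int_{(t_1,t_2]}\Gamma(t-s)\,\Pi\,dM(s),\qquad \langle g\rangle_t=\int_{t_1}^{t_2}e^{-\kappa|s-t|}|g(s)|\,ds .$$

Note that $E|\eta(t)|^2\le Cn$. The next lemma is a statement about a single sample path.

**Lemma 3.** *Let $\tilde u:[t_1,t_2]\to\mathcal H$ and $\tilde x$, defined on $[t_1-1,t_2]$, be bounded by $Cn$. Suppose that on $[t_1,t_2]$*

$$d\tilde u=\Pi A\tilde x\,ds+\Pi\,dM,\qquad |\tilde x(s)-\tilde u(s)|\le C\int_{s-h_0}^s|\tilde x|+g(s).$$

*If $h_0$ is below a sufficiently small constant, then for large $n$ and $t\in[t_1+T,\,t_2-T]$,*

$$\langle\tilde x\rangle_t\le C\big(1+\langle\eta\rangle_t+\langle g\rangle_t\big),\qquad|\tilde u(t)-\eta(t)|\le C\big(1+h_0\langle\eta\rangle_t+\langle g\rangle_t\big).$$

**Proof.** Put $v=\tilde x-\tilde u$, so that $d\tilde u=(\Lambda\tilde u+\Pi Av)\,ds+\Pi\,dM$. Solving the stable part forward and the unstable part backward gives

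$$\tilde u(s)=e^{\Lambda(s-t_1)}P_-\tilde u(t_1)+e^{\Lambda(s-t_2)}P_+\tilde u(t_2)+\int_{t_1}^{t_2}\Gamma(s-s')\Pi Av(s')\,ds'+\eta(s).$$

We have $ne^{-\kappa T}=1/n$ and $\int e^{-\kappa|s-t|}e^{-2\kappa|s-s'|}\,ds\le Ce^{-\kappa|s'-t|}$. Hence

$$|\tilde u(t)-\eta(t)|\le1+C\langle v\rangle_t,\qquad\langle\tilde x\rangle_t\le\langle\tilde u\rangle_t+\langle v\rangle_t\le1+C\langle v\rangle_t+\langle\eta\rangle_t .$$

The hypothesis gives $\langle v\rangle_t\le1+Ch_0\langle\tilde x\rangle_t+\langle g\rangle_t$. For small $h_0$ it follows that $\langle v\rangle_t\le C(1+h_0\langle\eta\rangle_t+\langle g\rangle_t)$, which yields both claims. ∎

Let $\mathcal E$ be the event that $V(t)>\delta n$ for some $t\in[0,6T]$.

**Lemma 4.** *There are constants $\delta,q,C_1,K_0>0$ with the following property. If $K\ge K_0$ and $n$ is large, then from every initial state with $V(0)\ge C_1D$,*

$$P\Big(\mathcal E\ \text{ or }\int_0^{6T}I\,dt\ge D\Big)\ge q .$$

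**Proof.** Let $\mathcal R$ be the event that $|M_e(t)|\le D$ for all $e$ and all $t\le6T$. By Doob's inequality, $P(\mathcal R^c)\le C/K^2$. Put

$$\mathcal B=\mathcal R\cap\mathcal E^c\cap\Big\{\int_0^{6T}I\,dt<D\Big\}.$$

In Steps 1–4 we work on $\mathcal B$. There (3) gives

$$|V(t)-V(0)|\le CD\qquad(t\le6T).\tag{8}$$

*Step 1: the state is close to its nominal value.* We have $|y(0)|\le Cn$. Integration by parts therefore gives $|y^0(t)|\le CD$ for $t\in[T/2,6T]$.

The entries of $\chi^\top e^{As}$ are nonnegative, and are bounded away from zero for $s\in[1,2]$. So the second equation in (4) gives

$$\int_{t-2}^{t-1}|Z|\,ds\le C(\delta n+D)\le C\delta n\qquad(T/2\le t\le6T).$$

Insert this in the first equation in (4), using $|Z|\le Cn$ before time $T/2$. We get $|y|\le C\delta n$ on $[T-1,5T]$.

For small $\delta$, (A3) now implies that no job waits at another workstation during this interval. Also $Q=(\chi^\top y-\Delta)^+$. Hence

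$$Q\le C\delta n,\qquad|x|\le C\delta n,\qquad X\ge na/2\qquad\text{on }[T-1,5T].\tag{9}$$

*Step 2: the composition of the queue.* Let $t\in[T,5T]$ and $h_0\le1$. By (2) and (9), at least $h_0\beta n/2-CD$ jobs join the bottleneck in $(t-h_0,t]$. This exceeds $Q(t)$ if $h_0=C\delta$ with a suitable $C$. Fix this $h_0$, and take $\delta$ small enough for Lemma 3.

Under FCFS, the waiting jobs are the last $Q(t)$ that joined. Let $h(t)<h_0$ be the time for which the first of them has waited, with $h(t)=0$ if $Q(t)=0$. Then

$$Z(t)=n\beta h(t)\,p+\int_{t-h(t)}^tRx\,ds+\zeta(t),\tag{10}$$

where

$$|\zeta(t)|\le\omega(t):=\sup_{0\le s\le h_0}|M'(t)-M'(t-s)|.$$

*Step 3: no machine is idle in $[2T,4T]$.* Since $\Pi p=0$, (5) and (10) show that Lemma 3 applies to $u$ and $x$ on $[T,5T]$, with $g=C(\Delta+I+\omega)$. We have $\langle g\rangle_t\le CD$. Since $\Gamma$ has bounded variation, also $|\eta|\le CD$. Therefore

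$$|u(t)|\le CD,\qquad\int_{t-1}^t|x|\,ds\le CD\qquad(2T\le t\le4T).$$

By (6) and (8), $|Q-I-V(0)/G(0)|\le CD$ on $[2T,4T]$. If $C_1$ is large enough, then $Q>0$, and hence $I=0$, on this interval. Multiplying (10) by $\chi^\top$ also gives

$$|h(t)-\bar h|\le CD/n\quad(2T\le t\le4T),\qquad\text{where }\bar h=\frac{V(0)}{n\beta G(0)}.\tag{11}$$

*Step 4: the state predicts the future noise.* Put $x^*=-\Delta A^{-1}p/G(0)$. Then $\Pi Ax^*=0$ and $\chi^\top x^*=\Delta$. Define

$$\tilde x=x-x^*,\qquad\tilde u=u-\Pi x^*-\bar h\,\Pi Rx^* .$$

Then $d\tilde u=\Pi A\tilde x\,dt+\Pi\,dM$. On $[2T,4T]$, equations (5) and (10) with $I=0$ give

$$\tilde x(t)-\tilde u(t)=-\Pi\int_{t-h(t)}^tR\tilde x\,ds-(h(t)-\bar h)\Pi Rx^*-\Pi\zeta(t).$$

By (11), Lemma 3 applies on $[2T,4T]$ with $g=C(D\Delta/n+\omega)$. From here on, $\eta$ and $\langle\cdot\rangle$ refer to this interval.

Let $z$ be a zero of $G$ with $\operatorname{Re}z>0$, and let $\psi$ be as in Lemma 2. Then $\psi^\top P_-=0$, so $\psi^\top\eta(3T)=-S$, where

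$$S=\int_{(3T,4T]}e^{-z(s-3T)}\psi^\top dM(s).$$

Put $\xi=\psi^\top\tilde u(3T)$. Lemma 3 shows that on $\mathcal B$

$$|\xi+S|\le\Xi:=C\big(1+D\Delta/n+h_0\langle\eta\rangle_{3T}+\langle\omega\rangle_{3T}\big).\tag{12}$$

*Step 5: this is unlikely.* The variables in (12) are defined on the whole probability space. Doob's inequality gives $E\omega(t)\le C\sqrt{nh_0}$. Also $D\Delta/n=o(\sqrt n)$. Hence

$$E\,\Xi\le C\sqrt{\delta n}+o(\sqrt n).\tag{13}$$

Condition on the history $\mathcal F$ up to time $3T$, which determines $\xi$. We have $E[S\mid\mathcal F]=0$, and $E[|S|^4\mid\mathcal F]\le Cn^2$ by the Burkholder–Davis–Gundy inequality.

Suppose that $P(\mathcal B\mid\mathcal F)\ge1/2$. By (9), with conditional probability at least $1/2$, every transition type has intensity at least $cn$ throughout $[3T,3T+1]$. Since $\psi^\top d_e\ne0$ for some $e$, it follows that $E[|S|^2\mid\mathcal F]\ge cn$. So $|\xi+S|^2$ has conditional mean at least $|\xi|^2+cn$, and conditional second moment at most $C(|\xi|^2+n)^2$. The Paley–Zygmund inequality gives constants $c_1>0$ and $q\in(0,1/8]$, independent of $\delta$ and $K$, such that

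$$P\big(|\xi+S|\ge c_1\sqrt n\mid\mathcal F\big)\ge4q .$$

By (12), this implies $P(\mathcal B,\ \Xi<c_1\sqrt n\mid\mathcal F)\le1-4q$. The same bound is trivial if $P(\mathcal B\mid\mathcal F)<1/2$.

By (13), we can choose $\delta$ so that $P(\Xi\ge c_1\sqrt n)\le2q$ for large $n$. Choose $K_0$ so that $P(\mathcal R^c)\le q$. Then $P(\mathcal B)+P(\mathcal R^c)\le1-q$, which proves the lemma. ∎

Lemma 4 pushes $V$ upward between the levels $C_1D$ and $\delta n$. It remains to compare two rare events: climbing to the lower level, and descending from the upper one.

**Theorem 1.** *Suppose that the system satisfies (A1)–(A3) and is resonant. Then there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every allocation with*

$$0<\Delta\le c\,(n/\log n)^{2/3}$$

*has $W\ge cn$.*

**Proof.** We may assume that there is a steady state. Take $\delta$, $q$ and $C_1$ from Lemma 4. Put

$$f(v)=\min\{1,\ e^{C_1-v/D}\},\qquad V'=V(6T).$$

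We bound $Ef(V')$ from an arbitrary initial state, first on $\mathcal E^c$ and then on $\mathcal E$.

**Case a: $V(0)\ge C_1D$.** Put $U=\exp\big((6T\Delta-w^\top M(6T))/D\big)$. Jensen's inequality gives $EU\ge1$, and (7) gives $EU^2\le e^{C/K}$. Hence $E|U-1|\le C/\sqrt K$. By (3) and Lemma 4,

$$E[f(V');\mathcal E^c]\le f(V(0))\,E\Big[Ue^{-\int_0^{6T}I\,dt/D};\mathcal E^c\Big]\le f(V(0))\Big(1-\frac q2+\frac C{\sqrt K}\Big).$$

For large $K$ the last factor is at most $1-q/4$.

**Case b: $V(0)<C_1D$.** Consider a second probability law, under which all external arrival rates are multiplied by $1+\gamma$ during $[T,6T]$, where $0<\gamma\le1$. This adds a drift $\gamma n\alpha$ to (3). For large $K$, the martingales compensated under the new law stay within $D$ of zero with probability at least $1/2$.

On that event, either $\mathcal E$ occurs, or (4) gives $V(T)\ge-CD$ and then (3) gives $V'\ge5T\gamma n\alpha-CD$. Take $\gamma=CD/(nT)$ with $C$ large enough; this is below 1 for large $n$. Then

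$$\mathcal A=\mathcal E\cup\{V'\ge(C_1+1)D\}$$

has probability at least $1/2$ under the new law.

The relative entropy of the new law with respect to the original one is at most $CnT\gamma^2$. It is at least $\frac12\log(1/P(\mathcal A))-\log2$. Thus $P(\mathcal A)\ge\frac14e^{-CD^2/(nT)}$. Since $f(V(0))=1$,

$$E[f(V');\mathcal E^c]\le1-\tfrac12P(\mathcal A)\le f(V(0))\big(1-\tfrac18e^{-CD^2/(nT)}\big).$$

Fix $K\ge K_0$ large enough for both cases. Constants may now depend on $\delta$ and $K$.

On $\mathcal E$, either $V'\ge\delta n/2$, or $V$ descends from $\delta n$ to $\delta n/2$. In the second case, (3) shows that $w^\top M$ falls by at least $\delta n/3$. By (7) and Doob's inequality, this has probability at most $Ce^{-cn/T}$. Since $D\ge\sqrt n$, we get $E[f(V');\mathcal E]\le e^{-\delta n/(3D)}$ for large $n$.

Altogether, from every initial state,

$$Ef(V')\le\big(1-ce^{-CD^2/(nT)}\big)f(V(0))+e^{-\delta n/(3D)} .$$

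The function $f$ is bounded, so in the steady state

$$Ef(V)\le C\exp\Big(\frac{CD^2}{nT}-\frac{\delta n}{3D}\Big).$$

If the constant $c$ in the theorem is small enough, then $D^3/(n^2T)$ is as small as we wish for large $n$. The right side is then at most $e^{-\delta n/(4D)}$. By Markov's inequality,

$$P(V\le\delta n/8)\le e^{-\delta n/(8D)}\to0 .$$

Since always $V\ge-Cn$, it follows that $EV\ge\delta n/9$ for large $n$. Finally, $EX=na$ gives $EV=w^\top EZ\le CW$. ∎

For an $M/M/m$ queue with load $n\alpha$, the mean queue length is $n\alpha/\Delta$ times the Erlang delay probability. It tends to zero when $\Delta$ is a sufficiently large multiple of $\sqrt{n\log n}$. This gives the following consequence for Problem **SA**.

**Corollary 1.** *Suppose that the system satisfies (A1)–(A3) and is resonant, and that $1\le W_T=o(n)$. For large $n$, every feasible allocation has $\Delta>c(n/\log n)^{2/3}$. If each queue is instead evaluated by the $M/M/m$ formula, multiplied by any fixed variability factor, then the optimal allocation has $\Delta=O(\sqrt{n\log n})$. That allocation, and every allocation with at most a fixed multiple of its spare machines, has $W\ge cn$ in the actual system.*

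## 3. EXAMPLES

We first check that the condition excludes the model of Frenk et al., as it must.

**Lemma 5.** *If all bottleneck operations have the same distribution, then $G$ has no zero with $\operatorname{Re}z\ge0$.*

**Proof.** Let $\tau$ be the common transform. By (1), $\beta G$ is the product of $(1-\tau)/z$ and $\sum_r\lambda^r\sum_{j\in B_r}U_j$. The first factor has no zero in the closed right half-plane, since the distribution has a density.

Number the bottleneck visits of one product $1,\dots,H$, and put $U_0=0$. All transforms have modulus at most 1, so $|U_j-1|\le|U_{j-1}|$. Equivalently,

$$2\operatorname{Re}U_j\ge1+|U_j|^2-|U_{j-1}|^2 .$$

Summing over $j$ shows that the second factor has positive real part. ∎

When processing times are nearly constant, this case is exceptional.

**Theorem 2.** *Fix the rates $\lambda^r$ and routes satisfying (A2). Suppose that some product visits the bottleneck, then another workstation, and later the bottleneck again. Give operation $o$ an Erlang processing time of order $k$ with mean $s_o$. For Lebesgue-almost every positive vector $(s_o)$ there is a $k_0$ such that the system is resonant for all $k\ge k_0$.*

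**Proof.** We first exclude imaginary zeros. Fix $k$, and let $z_1,z_2,\dots$ be the eigenvalues of $\Lambda$. The product $\prod_{i\le j}(z_i+z_j)$ is a polynomial in the entries of $\Lambda$, and hence in the numbers $1/s_o$. If all means are equal, it is nonzero by Lemmas 2 and 5. So it is nonzero almost everywhere. Since $\Lambda$ is real, an imaginary eigenvalue would make it vanish. Thus, for almost every $(s_o)$, $G$ has no imaginary zero for any $k$.

We may also assume that the $s_o$ are rationally independent. Regard the right side of (1) as a polynomial $P$ in the variables $\tau_o$. Choose consecutive bottleneck visits $i<j$ of a product $r$, with an operation $d$ between them. Then $P=P_0+\tau_dP_1$, where $P_0$ and $P_1$ do not involve $\tau_d$.

Suppose that $i$ is the $b$th bottleneck visit of its product. If all variables other than $\tau_i,\tau_j,\tau_d$ equal 1, then

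$$P_0=\lambda^r\big(b(1-\tau_i)+1-\tau_j\big),\qquad P_1=\lambda^rb\,\tau_i(1-\tau_j).$$

At $(\tau_i,\tau_j)=(-1,1)$ we have $|P_0|>|P_1|$. At $(e^{\mathrm i\vartheta/b},e^{-\mathrm i\vartheta})$ with $\vartheta>0$ small we have $|P_0|<|P_1|$, because $P_0=O(\vartheta^2)$ while $|P_1|$ is of order $\vartheta$.

By continuity, for small $\sigma>0$ the function $|P_0|-e^{-\sigma s_d}|P_1|$ takes both signs on the torus $\{|\tau_o|=e^{-\sigma s_o}\}$. It therefore vanishes somewhere on this torus. Choosing the argument of $\tau_d$ suitably, we find angles $\vartheta_o$ such that the entire function

$$z\mapsto P\big((e^{-zs_o+\mathrm i\vartheta_o})_o\big)$$

vanishes at $z=\sigma$. This function is not identically zero, since it tends to $\beta$ as $z\to+\infty$.

By Kronecker's theorem, it is a locally uniform limit of vertical translates of $P((e^{-zs_o})_o)$. By Hurwitz's theorem, the latter function has a zero with positive real part. Finally, the Erlang transforms $(1+zs_o/k)^{-k}$ converge locally uniformly to $e^{-zs_o}$. A second application of Hurwitz's theorem completes the proof. ∎

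One product with two visits to the bottleneck is thus enough, and the two mean processing times may be arbitrarily close. Low variability is not necessary either.

### System 1

There is one product, and all processing times are exponential. The route consists of:

1. an operation with mean $\epsilon$ at the bottleneck;
2. an operation with mean $\epsilon$ elsewhere;
3. an operation with mean $\epsilon$ at the bottleneck;
4. eight operations with mean 1 elsewhere;
5. an operation with mean 1 at the bottleneck.

Each operation away from the bottleneck has its own workstation with infinitely many machines.

**Lemma 6.** *System 1 is resonant for all sufficiently small $\epsilon>0$.*

**Proof.** Put $\tau=1/(1+z)$ and $\tau_\epsilon=1/(1+\epsilon z)$. By (1),

$$3zG(z)=(1-\tau_\epsilon)(2+\tau_\epsilon^2)+(1-\tau)\big(1+\tau^8(\tau_\epsilon+\tau_\epsilon^3)\big).$$

At $\epsilon z=\mathrm it$ with $t$ real, the first term has real part $(5t^2+3t^4+2t^6)/(1+t^2)^3\ge0$. The second term tends to 1 as $z\to\pm\mathrm i\infty$, uniformly in $\epsilon$. So all imaginary zeros lie in a compact set that does not depend on $\epsilon$.

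As $\epsilon\to0$, $3G$ converges to $\tau(1+2\tau^8)$, locally uniformly in $\operatorname{Re}z>-1$. The zeros of the limit solve $(1+z)^8=-2$. Two of them have real part $2^{1/8}\cos(\pi/8)-1>0.007$, and the others have negative real part. The result follows from Hurwitz's theorem. ∎

In System 1, pooling the machines is harmful. If each of the three bottleneck operations is given its own group of machines, the system becomes a line of $M/M/m$ queues. Then $O(\sqrt{n\log n})$ spare machines give $W\le1$. If the same machines serve one FCFS queue, Theorem 1 gives $W\ge cn$.

Our last example shows that the need for spare machines can be linear in $n$. It lies outside (A1) and has its own proof. Short visits were used to obstruct an FCFS queue by Bramson (1994), and the recursion below resembles the branching description of polling systems (Resing 1993).

### System 2

Jobs arrive in a Poisson process with rate $n$, and processing times are constant. A job has two operations of length zero at the bottleneck. It then spends two time units at a workstation with infinitely many machines, which we call the delay. Finally it has an operation of length 1 at the bottleneck, which we call long.

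An operation of length zero takes place when the job is at the head of the FCFS queue and a machine is free. After the first one, the job goes to the back of the queue at once. The offered load is $n$.

**Theorem 3.** *System 2 has a steady state for every $m>n$. There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and $m>n$,*

$$W\ge n\Big(\frac1{32}\log\min\Big\{\frac m{m-n},\sqrt n\Big\}-C\Big).$$

*In particular, there is an $\epsilon>0$ such that $W\ge n$ whenever $0<\Delta\le\epsilon n$ and $n$ is large. If $\Delta=O(\sqrt n)$, the mean waiting time per job tends to infinity with $n$.*

**Proof.** When a machine is idle, no job is waiting. Two time units later, all jobs that were present have reached their long operation. So, in any fixed period, a system that starts with sufficiently many jobs has idle machines for at most two time units. The remaining work therefore has negative drift over a period longer than $2m/(m-n)$. From states with a bounded number of jobs, the system empties in bounded time with probability bounded below. Hence the regeneration cycle between successive emptyings has finite mean.

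Put $\theta=1-n/m$ and $L^*=\lfloor\min\{1/\theta,\sqrt n\}/2\rfloor-2$. We may assume $L^*\ge6$, since otherwise the bound is trivial. Then $m\le16n/15$.

*Step 1: a recursion.* Call an instant a *release* if a batch of $B\ge2m$ jobs enters the otherwise empty delay, leaving no job waiting and a machine free. The $F$ jobs that arrive in the next two time units enter the delay at once.

Measure time from the moment the batch returns to the bottleneck, which is then empty. The batch fills all machines during $[0,2)$, and the $F$ followers join the queue by time 2. A job that arrives after time 0 cannot have its first operation before time 2. For its second operation it therefore queues behind all $B+F$ long operations. These are performed in rounds of $m$, so the second operation takes place at time

$$L=\lfloor(B+F)/m\rfloor .$$

At that instant, all $B'$ jobs that arrived in $(0,L]$ enter the empty delay together. If $B'\ge2m$, this is a new release, with $L'=\lfloor(B'+F')/m\rfloor$. Given the past, $B'$ and $F'$ are independent Poisson variables with means $nL$ and $2n$.

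We kill this Markov chain when $B'<2m$ or $L'\le4$. The system does not empty while the chain lives.

*Step 2: the chain lives long.* Let $5\le L\le L^*$, so that $\theta(L+2)\le1/2$. A Poisson variable with mean $\mu$ falls below $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$. Hence, for $0\le j\le L$,

$$P(L'\le L-j)\le\exp\Big(-\frac{n(j+1)^2}{8(L+2)}\Big),\qquad P(B'<2m)\le e^{-nL/8}.$$

Put $f(L)=(\min\{L,L^*\}+2)^{-n/16}$, and give the killed state the value $f(4)$. We have

$$\log\frac{L+2}{L+2-j}\le\frac j{L+2-j}\le\frac{(j+1)^2}{L+2}.$$

So killing and the outcomes $L'\le L$ together contribute at most

$$e^{-nL/8}+f(L)\sum_{j\ge0}\exp\Big(-\frac{n(j+1)^2}{16(L+2)}\Big)$$

to the expected next value of $f$. This is $o(f(L))$, uniformly in $L$, because $L+2\le\sqrt n$. The other outcomes contribute at most $f(L+1)$, which is also $o(f(L))$ if $L<L^*$.

For large $n$, the expected next value is therefore at most $f(L)$ if $L<L^*$, and at most $2f(L^*)$ if $L=L^*$. By monotonicity, the latter bound also holds for $L>L^*$. Starting from $L\ge5$, the chain is thus killed within $k$ steps with probability at most $(f(5)+kf(L^*))/f(4)$. With probability at least $1/2$, it survives $\lfloor\frac14((L^*+2)/6)^{n/16}\rfloor$ steps.

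*Step 3: starting the chain.* Start from the empty system. Let $3m$ jobs arrive in $(0,1)$, the first at time $t_0$. Let $5m$ jobs arrive in $(3,4)$, and let no others arrive before $t_0+5$. This event has probability at least $e^{-Cn}$.

The first group occupies the machines for three rounds. The second group waits behind it and is released at $t_0+5$ with $B=5m$. So the mean regeneration cycle is at least $e^{-Cn}(L^*+2)^{n/16}$. An empty period has mean $1/n$, and hence in the steady state

$$P(\text{empty})\le e^{Cn}(L^*+2)^{-n/16}.$$

*Step 4: conclusion.* Suppose that the system holds at most $\ell n$ jobs and receives no arrivals. Jobs wait only while all machines perform long operations, which lasts at most $\ell$ time units in total. So the system is empty after $\ell+3$ time units. By stationarity,

$$P(\text{at most }\ell n\text{ jobs})\le e^{(\ell+3)n}P(\text{empty}).$$

For $\ell=\frac1{16}\log(L^*+2)-C$, with $C$ large enough, the right side is at most $1/2$. The mean number of jobs is then at least $\ell n/2$. On average $3n$ of them are in process, and the bound follows. ∎

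## 4. CONCLUSIONS AND SUGGESTIONS FOR FURTHER RESEARCH

The worst-case guarantees for machine allocation rest on a model in which all operations at a workstation are alike. We have shown that, without this assumption, a model built from separate queues can be wrong about the order of magnitude of the spare capacity. This happens already for a single stable FCFS bottleneck. The test in Definition 1 uses only the routes and the processing time distributions, and by Lemma 2 it amounts to computing the eigenvalues of one matrix.

The results have limits. They are asymptotic in $n$, and we have not estimated the volume at which the effect becomes visible. Theorem 1 requires ample capacity at the other workstations, and says nothing about allocations in which several workstations are nearly saturated. The linear bound is proved only for System 2.

Three questions remain. First, the exponent 2/3 comes from balancing two rare events in the proof, and we do not know whether it is sharp for any resonant system. Second, we do not know whether the square-root law holds whenever $G$ has no zero in the closed right half-plane. Third, Lemma 5 leaves open the case in which all operations at a workstation share one nonexponential distribution.
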